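# A SHORT PROOF OF A SEMILOCAL CONVERGENCE THEOREM FOR SECANT-LIKE METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Argyros, Ezquerro, Hernández-Verón, Hilout and Magreñán used recurrent functions to prove a semilocal convergence theorem for secant-like methods in Banach spaces. It concerns continuously differentiable operators whose divided differences satisfy a Lipschitz and a center-Lipschitz condition. We prove the theorem, with the same criterion on the initial data, the same error bounds and the same uniqueness ball, by two short inductions. The point is that the majorizing recursion has an exact geometric solution, and comparison with it replaces the recurrent functions. The published statement also allows the criterion to be tested after finitely many steps. We show by an example that this alternative is false as printed, and we prove a corrected form.

*2010 Mathematics Subject Classification:* 65J15, 65H10, 47H99.

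*Key words and phrases:* Secant-like methods, Majorizing sequence, Semilocal convergence, Divided difference, Center-Lipschitz condition.

## 1. Introduction

Throughout, $F:\mathcal D\to\mathcal Y$ is a continuously Fréchet differentiable map from an open convex subset $\mathcal D$ of a Banach space $\mathcal X$ to a Banach space $\mathcal Y$. The closed ball of center $x$ and radius $r$ is written $\overline U(x,r)$, and "invertible" means having a bounded inverse. We seek a solution $x^\star$ of

$$F(x)=0. \tag{1.1}$$

Fix $\lambda\in[0,1]$ and put $\mu=1-\lambda$ and $\nu=1+\lambda$, so that $\mu+\nu=2$. Starting from $x_{-1},x_0\in\mathcal D$, the secant-like method computes

$$y_n=\lambda x_n+\mu x_{n-1},\qquad B_n=[y_n,x_n;F],\qquad x_{n+1}=x_n-B_n^{-1}F(x_n)\qquad(n\ge0). \tag{1.2}$$

This family, studied in [9], joins the secant method ($\lambda=0$) to Newton's method ($\lambda=1$).

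Our subject is the main theorem of Argyros, Ezquerro, Hernández-Verón, Hilout and Magreñán [3, Theorem 2.6]. Its hypotheses on $F$, called $(\mathcal C^\star)$ in [3], are the following. Here $c\ge0$ and $\eta,K,M_1>0$ are constants, and $x,y,v$ range over $\mathcal D$.

- $(\mathcal H_1)$ There are bounded linear operators $[x,y;F]:\mathcal X\to\mathcal Y$ with $[x,y;F](x-y)=F(x)-F(y)$.
- $(\mathcal H_2)$ $\|x_0-x_{-1}\|\le c$.
- $(\mathcal H_3)$ $B_0$ is invertible and $\|B_0^{-1}F(x_0)\|\le\eta$.
- $(\mathcal H_4)$ $F'(x_0)$ is invertible and $\|F'(x_0)^{-1}([x,y;F]-[v,y;F])\|\le K\|x-v\|$.
- $(\mathcal H_5)$ $\|F'(x_0)^{-1}([x,y;F]-F'(x_0))\|\le M_1(\|x-x_0\|+\|y-x_0\|)$.

One of its two uniqueness assertions also involves a constant $M_2>0$ such that

- $(\mathcal H_6)$ $\|F'(x_0)^{-1}(F'(x)-F'(x_0))\|\le M_2\|x-x_0\|$.

This is condition $(\mathcal C_7)$ of [3] with $y=x_0$.

The difficulty is to show that a certain scalar sequence is increasing and bounded. In [3] this is done with recurrent functions, as in the related papers [4, 5, 6]. One introduces a polynomial $f_n$ for each step, derives an identity linking $f_{n+1}$ to $f_n$ through a cubic, and determines the sign of a limit function $f_\infty$.

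We use none of these objects except the cubic. The cubic says that a particular geometric sequence solves the scalar recursion exactly. Once the steps are bounded by that sequence, the index $n$ cancels from the inequality to be proved, and what remains is an identity. We know of no earlier proof of the theorem along these lines.

The other ingredients are not new. Majorizing sequences go back to Kantorovich [10], and we use them in the manner of Ortega [11]. Inductive geometric bounds for such sequences occur in Argyros [1, 2], under other criteria. Our estimates for the operators are those of [3], without its accompanying induction on nested balls. For simplified proofs in the case of the Kantorovich theorem on Newton's method, see [7, 8].

Section 2 contains the proof, which consists of Lemma 2.1 and the argument for Theorem 2.4. It also contains a corrected form of the delayed criterion [3, Lemma 2.4], and it derives the second convergence theorem of [3] as a corollary. Section 3 gives an equation for which the error bounds are attained, and a counterexample to the delayed criterion as printed.

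## 2. Semilocal Convergence of Secant-like Methods

We begin with the majorizing sequence of [3]. Let $t_{-1}=0$, $t_0=c$, $t_1=c+\eta$, and write $d_n=t_{n+1}-t_n$. For $n\ge0$ the sequence is continued by

$$q_n=\mu(t_n-t_0)+\nu(t_{n+1}-t_0),\qquad \alpha_n=\frac{K(d_n+\mu d_{n-1})}{1-M_1q_n},\qquad d_{n+1}=\alpha_nd_n. \tag{2.1}$$

The cubic of [3, (2.4)] can be written as

$$p(t)=M_1t^2(\mu+\nu t)-K(1-t)(\mu+t). \tag{2.2}$$

It has exactly one root $\alpha$ in $(0,1)$, because $p(t)/t^2$ increases strictly on $(0,1]$ from $-\infty$ to $2M_1$.

**Lemma 2.1.** *Suppose that*

$$0<\alpha_0\le\alpha\le1-2M_1\eta. \tag{2.3}$$

*Then $M_1q_n<1$ and $0<d_n\le\alpha^n\eta$ for all $n\ge0$. In particular, $\{t_n\}$ converges to a limit $t^\star$, with*

$$c+\eta\le t^\star\le c+\frac{\eta}{1-\alpha}\qquad\text{and}\qquad t^\star-t_n\le\frac{\alpha^n\eta}{1-\alpha}\quad(n\ge0).$$

*Proof.* Put $\delta=(1-\alpha)/(2M_1)$, so that $\eta\le\delta$ by (2.3). It suffices to show that $0<\alpha_n\le\alpha$ for all $n$. This is assumed for $n=0$. Let $n\ge1$, and suppose it holds for all smaller indices. Then

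$$0<d_k\le\alpha^k\eta\le\alpha^k\delta\quad(0\le k\le n),\qquad\text{so}\qquad M_1(t_k-t_0)\le\tfrac12(1-\alpha^k)\quad(0\le k\le n+1).$$

Since $\mu+\nu=2$, it follows that $1-M_1q_n\ge\frac12\alpha^n(\mu+\nu\alpha)>0$. Therefore

$$0<\alpha_n\le\frac{K\delta\,\alpha^{n-1}(\mu+\alpha)}{\frac12\alpha^n(\mu+\nu\alpha)}=\frac{K(1-\alpha)(\mu+\alpha)}{M_1\alpha(\mu+\nu\alpha)}=\alpha,$$

where the last equality is $p(\alpha)=0$. ∎

**Remark 2.2.** If $d_k=\delta\alpha^k$ for all $k\ge-1$, the estimates above are equalities. Thus $t_n=t_0+(1-\alpha^n)/(2M_1)$ solves (2.1) exactly. This solution tends to $t_0+1/(2M_1)$, the point at which the denominator vanishes. Criterion (2.3) places the steps $d_0$ and $d_1$ below the corresponding steps of this solution, and the monotonicity of (2.1) keeps all later steps below it.

The next lemma delays the test until step $N$. It is not needed for convergence under (2.3).

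**Lemma 2.3.** *Let $N\ge0$, and suppose that $M_1q_n<1$ for $0\le n\le N$. Put $\rho=1-2M_1(t_N-t_0)$. If*

$$\alpha_N\le\alpha\le1-\frac{2M_1d_N}{\rho}, \tag{2.4}$$

*then $M_1q_n<1$ and $0<d_{N+n}\le\alpha^nd_N$ for all $n\ge0$.*

*Proof.* The numbers $d_N$ and $\alpha_N$ are positive, and $\rho\ge1-M_1q_N>0$. The shifted sequence $\{t_{N+n}-t_{N-1}\}_{n\ge-1}$ satisfies (2.1) with $(c,\eta,K,M_1)$ replaced by $(d_{N-1},d_N,K/\rho,M_1/\rho)$. This replacement divides $p$ and the denominators by $\rho$, and so leaves $\alpha$ unchanged. Now apply Lemma 2.1. ∎

We come to the main theorem.

**Theorem 2.4.** *Assume $(\mathcal H_1)$–$(\mathcal H_5)$. Assume also (2.3) or, more generally, that*

$$M_1q_n<1\quad\text{for all }n\ge0. \tag{2.5}$$

*Then $\{t_n\}$ increases to a finite limit $t^\star$. If $\overline U(x_0,t^\star)\subseteq\mathcal D$, the following statements hold.*

(a) *The iterates (1.2) are well defined, lie in $\overline U(x_0,t^\star)$ for $n\ge-1$, and converge to a solution $x^\star\in\overline U(x_0,t^\star-c)$ of (1.1). For $n\ge0$,*

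$$\|x_{n+1}-x_n\|\le t_{n+1}-t_n\qquad\text{and}\qquad\|x_n-x^\star\|\le t^\star-t_n. \tag{2.6}$$

(b) *Let $r\ge t^\star$ and $\overline U(x_0,r)\subseteq\mathcal D$. If $r+t^\star<1/M_1$, or if $(\mathcal H_6)$ holds and $r+t^\star<2/M_2$, then $x^\star$ is the only solution in $\overline U(x_0,r)$.*

*Proof.* By Lemma 2.1, (2.5) holds in either case. So $d_n>0$ for $n\ge0$, and $\{t_n\}$ is bounded because $2(t_n-t_0)\le q_n<1/M_1$.

Put $A=F'(x_0)$. By $(\mathcal H_5)$ and the Neumann series, if $x,y\in\mathcal D$ and $\|x-x_0\|+\|y-x_0\|\le q<1/M_1$, then

$$[x,y;F]\text{ is invertible and }\ \|[x,y;F]^{-1}A\|\le\frac1{1-M_1q}. \tag{2.7}$$

(a) Suppose that the iterates up to $x_{n+1}$ are defined and that $\|x_{k+1}-x_k\|\le d_k$ for $-1\le k\le n$. For $n=0$ this is $(\mathcal H_2)$ and $(\mathcal H_3)$. Then $\|x_k-x_0\|\le t_k-t_0\le t^\star-c$ for $0\le k\le n+1$. Hence these points lie in $\mathcal D$, and by convexity so do $y_n$ and $y_{n+1}$. The definition of $y_n$ and $y_{n+1}$ gives

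$$\|y_{n+1}-x_0\|+\|x_{n+1}-x_0\|\le q_n,\qquad\|x_{n+1}-y_n\|\le d_n+\mu d_{n-1}.$$

By $(\mathcal H_1)$ and (1.2), we have $F(x_{n+1})=([x_{n+1},x_n;F]-[y_n,x_n;F])(x_{n+1}-x_n)$. So $(\mathcal H_4)$ yields

$$\|A^{-1}F(x_{n+1})\|\le K(d_n+\mu d_{n-1})\,d_n. \tag{2.8}$$

By (2.7) with $q=q_n$, the operator $B_{n+1}$ is invertible, and

$$\|x_{n+2}-x_{n+1}\|\le\|B_{n+1}^{-1}A\|\,\|A^{-1}F(x_{n+1})\|\le\alpha_nd_n=d_{n+1}.$$

This completes the induction. Since $\sum d_n$ converges, $\{x_n\}$ has a limit $x^\star$, and $\|x_n-x^\star\|\le\sum_{k\ge n}d_k=t^\star-t_n$. Letting $n\to\infty$ in (2.8) gives $F(x^\star)=0$. Finally, $\|x_{-1}-x_0\|\le c\le t^\star$.

(b) Let $z\in\overline U(x_0,r)$ be a solution. It suffices to find an invertible $T$ with $T(z-x^\star)=F(z)-F(x^\star)$. If $r+t^\star<1/M_1$, take $T=[z,x^\star;F]$ and use (2.7). In the other case take $T=\int_0^1F'((1-\tau)x^\star+\tau z)\,d\tau$, for which $(\mathcal H_6)$ gives $\|A^{-1}T-I\|\le M_2(r+t^\star)/2<1$. ∎

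**Remark 2.5.** With hypothesis (2.3), Theorem 2.4 is [3, Theorem 2.6]. That statement also permits (2.3) to be replaced by the hypotheses of [3, Lemma 2.4], which amount to those of Lemma 2.3 with $1$ in place of $\rho$ in (2.4). Example 2 shows that the theorem is false under this alternative.

No valid case is lost by using (2.5) instead. Indeed, (2.6) forces $d_n\ge0$ for all $n$, and by induction in (2.1) this forces every denominator to be positive. So (2.5) is necessary for the conclusion, and Lemma 2.3 is a finite test for it. For $N=1$, the factor $\rho$ already appears in [3, (2.22)], in connection with a modified majorizing sequence that we do not consider.

The omission of $\rho$ is harmless when $N=0$, since then $\rho=1$. It is also harmless when $\lambda=1$. In that case $K(1-\alpha)=2M_1\alpha^2$, and $\alpha_N\le\alpha$ reads $Kd_N\le\alpha(\rho-2M_1d_N)$, which is the second inequality in (2.4).

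The same proof gives the second convergence theorem of the source paper, [3, Theorem 2.9].

**Corollary 2.6.** *Assume $(\mathcal H_1)$–$(\mathcal H_3)$. Let $A_0=[x_{-1},x_0;F]$ be invertible, and let $L,M_0>0$ satisfy $M_0c<1$ and, for all $x,y,v\in\mathcal D$,*

$$\|A_0^{-1}([x,y;F]-[v,y;F])\|\le L\|x-v\|,$$

$$\|A_0^{-1}([x,y;F]-A_0)\|\le M_0(\|x-x_{-1}\|+\|y-x_0\|).$$

*Define $\{t_n\}$ and $\alpha$ using $K=L/(1-M_0c)$ and $M_1=M_0/(1-M_0c)$. If (2.3) or (2.5) holds and $\overline U(x_0,t^\star)\subseteq\mathcal D$, then conclusion (a) of Theorem 2.4 holds. Moreover, $x^\star$ is the only solution in any ball $\overline U(x_0,r)\subseteq\mathcal D$ with $r\ge t^\star$ and $r+t^\star+c<1/M_0$.*

*Proof.* Take $A=(1-M_0c)A_0$. The inequality in $(\mathcal H_4)$ holds with $A$ in place of $F'(x_0)$. If $\|x-x_0\|+\|y-x_0\|\le q<1/M_1$, then $\|A_0^{-1}[x,y;F]-I\|\le M_0(c+q)<1$, and the Neumann series gives (2.7). No other property of $A$ was used in proving (a) or the first case of (b). Finally, $1/M_1=1/M_0-c$. ∎

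## 3. Numerical Examples

In both examples $\mathcal X=\mathcal Y=\mathcal D=\mathbb R$ and $F(x)=x^2+b$, with $[x,y;F]=x+y$. For $x_0>0$, conditions $(\mathcal H_4)$ and $(\mathcal H_5)$ hold with $K=M_1=1/(2x_0)$. Then

$$p(t)=K(t+1)\big(t(\mu+\nu t)-(\mu+\lambda t)\big),\qquad\text{so}\qquad\alpha=\frac{\mu+\lambda\alpha}{\mu+\nu\alpha}.$$

### 3.1. Example 1

The geometric solution of Remark 2.2 comes from an actual equation. Let $\lambda\in[0,1]$ be arbitrary, and take $F(x)=x^2$, $x_0=1$ and $x_{-1}=1/\alpha$. The method becomes $x_{n+1}=x_ny_n/(x_n+y_n)$, and the formula for $\alpha$ gives $x_n=\alpha^n$ by induction.

With $c=(1-\alpha)/\alpha$ and $\eta=1-\alpha$, we have $\alpha_0=\alpha=1-2M_1\eta$ and $t_n=c+1-\alpha^n$. Both bounds in (2.6) are therefore attained for every $n$, as is the bound $d_n\le\alpha^n\eta$ of Lemma 2.1.

### 3.2. Example 2

The factor $\rho$ cannot in general be dropped from (2.4). Take

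$$F(x)=x^2+1,\qquad\lambda=0,\qquad x_{-1}=13,\qquad x_0=4.$$

Since $B_0=F(x_0)=17$, conditions $(\mathcal H_1)$–$(\mathcal H_5)$ hold with $c=9$, $\eta=1$ and $K=M_1=1/8$. Also $\alpha=(\sqrt5-1)/2=0.618\ldots$ From (2.1) we obtain

$$q_0=1,\qquad d_1=\tfrac{10}7,\qquad q_1=\tfrac{24}7,\qquad\alpha_1=\tfrac{17}{32}.$$

Thus $t_1\le t_2$, $q_1<1/M_1$, and

$$0\le\alpha_1=0.531\ldots\le\alpha\le1-2M_1d_1=\tfrac9{14}=0.642\ldots$$

These are the hypotheses (2.40)–(2.42) of [3, Lemma 2.4] with $N=1$, and every ball lies in $\mathcal D$. Yet $F$ has no real zero. The corrected test rejects these data, since $\rho=3/4$ and $1-2M_1d_1/\rho=11/21<\alpha$.

## 4. Conclusion

Under $(\mathcal H_1)$–$(\mathcal H_5)$, criterion (2.3) and the inclusion $\overline U(x_0,t^\star)\subseteq\mathcal D$, the convergence of secant-like methods follows from two comparisons. The steps of the method are bounded by those of the majorizing sequence, and these are bounded by the steps of an exact geometric solution. Recurrent functions are not needed. A shift of index gives the delayed criterion in its correct form, and a change of the normalizing operator gives the second theorem of [3].
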